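# Hiding Batched Tasks in Pseudonymous Forums: Instance-Optimal Delay and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

People who act under pseudonyms often complete several tasks at once, and the shared timestamp can link their pseudonyms. Goldberg, Fanti and Shah showed how to hide such batching by delay alone, under one-sided differential privacy. Their mechanism delays each event independently by order $g/\epsilon$, where $g$ is the time gap to be concealed. They asked what coordination across events can achieve.

We answer this question input by input. We give one online mechanism that, on every input in general position, meets every event's every deadline of at least $2g$ with probability within a universal constant of the best possible. The comparison includes mechanisms designed for that particular input and event. The optimal delay is governed by a virtual queue that spends time $g$ on each event. Posting at the ends of its busy periods hides any number of batches perfectly, and no perfectly private mechanism can post any event sooner. For Poisson traffic, the optimal mean delay has a phase transition in the load of this queue: it is bounded as $\epsilon\to0$ below load one, of order $g\epsilon^{-2/3}$ at load one, and of order $g/\epsilon$ above it. At bounded load, these rates can be achieved without reordering events.

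## 1 Introduction

A reviewer comments on three papers in one sitting. A Wikipedia editor saves one revision from a main account and another from a confidential one. In both cases the events carry different pseudonyms but nearly the same timestamp, so an observer can link them. Goldberg, Fanti and Shah [9] documented this risk and observed that such platforms cannot publish fake events. The remaining defense is to post real events late.

They formalized the goal as one-sided differential privacy. An output should be at most $e^\epsilon$ times likelier when two events were simultaneous than when they were up to $g$ apart. For small $\epsilon$, independent delays of order $g/\epsilon$ achieve this, and smaller independent delays do not. They also showed that standard pure differential privacy forces some events to be withheld forever. They left open whether coordination can reduce delay, and whether the order of events can be preserved.

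An independent delay ignores the surrounding traffic, so it must be calibrated to the worst traffic possible. An operator would like to know how soon each event can be posted on the traffic that actually arrives. We show that this question has an explicit answer, and that one mechanism attains it without knowing the traffic in advance.

**Our contributions.**

- We give an online mechanism that is instance optimal. For each event and each deadline of at least $2g$, it competes up to a universal constant with every private mechanism, on the same generic input and at the same $\epsilon$ (Theorem 4.5 and Corollary 4.6). This is our main result.
- We solve the case $\epsilon=0$ exactly. A deterministic mechanism hides any number of batches, and it is the earliest possible for all events simultaneously. It is also optimal under two-sided pure differential privacy at every finite $\epsilon$ (Theorem 4.2).
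- We determine the optimal mean delay for Poisson traffic up to constants, uniformly in the load and in small $\epsilon$. There is a phase transition with a critical window of width $\epsilon^{1/3}$ (Theorem 4.7). At and below the critical load, coordination improves on independent delays by an unbounded factor.
- We show that preserving order is impossible on some inputs, but costs only a constant factor for Poisson traffic of bounded load (Theorem 4.8).

## 2 Related Work

The closest work is [9], which adapts the one-sided relaxation [10] of differential privacy [8]. We use its model and two of its ideas. Our timers are its exponential delays. Our lower bound builds on its impossibility proof, which walks a comment along an evenly spaced stream by batching and unbatching it. On a general input there is no such stream, and we determine the cost of assembling one from the comments available. That paper also gives a queue mechanism that posts one comment per time step, under an i.i.d. arrival model and a different privacy notion. We know of no earlier instance-optimality result for this problem.

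Releasing messages together is the principle of mixes [5], and queueing models of mixes are studied in [1]. For continual counting, Andersson et al. [2] study neighboring streams in which one insertion shifts later entries until the next empty slot. They show that data-independent additive noise is far from optimal there. Their outputs are noisy counts, whereas we must publish each labelled event.

Literal instance optimality is usually impossible in differential privacy, because a constant mechanism is private and is exactly right on one input. Weaker benchmarks are used instead [3, 7]. A hard constraint on the output can remove this obstacle, as in optimal partition selection [6]. Here the constraint is that nothing is posted before it arrives. Our cost $\Phi$ plays the role of the inverse sensitivity of Asi and Duchi [3]. The fact that pure privacy carries a hard constraint along chains of neighbors is also used by Muñoz Medina et al. [11]. The main difficulty in our setting is to meet the bounds for unboundedly many events with a single privacy budget.

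## 3 Problem Formulation

Following [9], we call events *comments*. We measure time in units of $g$, so that $g=1$.

**Comment Arrivals.** An input $A$ is a set of labelled comments $c$ with arrival times $t_c\ge0$, finitely many in each bounded interval. We write $N[u,t]$ for the number that arrive in $[u,t]$. The input is *generic* if no two distinct arrival times differ by an integer. Ties are allowed, and every input is generic for all but countably many choices of $g$. Genericity is used only in lower bounds.

**Batching.** Two or more comments with the same arrival time form a *batch*. We ignore accidental ties between different authors.

**Comment Posting Mechanism.** A mechanism assigns random posting times $R_c\in[t_c,\infty]$. Comments posted at the same instant appear as an unordered set. All mechanisms are *online*: the law of the output up to time $t$ depends only on the arrivals up to time $t$. A mechanism is *valid* if every $R_c$ is almost surely finite on every input. Our lower bounds do not assume validity.

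**Privacy.**

**Definition 3.1 (Neighbors).** Write $A\to A'$ if $A$ has a comment at some time $x$ and an unbatched comment at some time $y\in(x,x+1]$, and $A'$ is obtained by moving the latter to time $x$.

The displayed formula in [9] does not say that the moved comment is unbatched in $A$, but the privacy proof there assumes it. We make it explicit.

**Definition 3.2 (One-Sided Differential Privacy [9]).** A mechanism $\mathcal M$ is *$\epsilon$-OSDP* if, whenever $A\to A'$ and $S$ is a measurable set of outputs,
$$\Pr[\mathcal M(A')\in S]\le e^\epsilon\Pr[\mathcal M(A)\in S].$$
It is *two-sided $\epsilon$-DP* if this also holds with $A$ and $A'$ exchanged.

**Authors and Papers.** In [9] the two comments must have the same author and concern different papers. We protect all pairs, so our mechanisms satisfy that definition whoever wrote what. Our lower bounds transfer to it in two ways. They apply to the whole forum for any mechanism that does not read authors or papers. They also apply to arbitrary mechanisms when $A$ is one author's stream, on distinct papers with one more paper available, and the other authors' comments are held fixed.

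**Goal.** We seek one $\epsilon$-OSDP mechanism that nearly maximizes $\Pr[R_c\le t]$ for all inputs, comments and deadlines at once.

**Example: two comments.** Suppose the only comments arrive at times $x$ and $y\in[x,x+1]$. Posting both at time $x+2$ reveals nothing about $y$. So this input can be protected perfectly with delay at most $2$, whereas independent delays grow without bound as $\epsilon\to0$.

## 4 Theoretical Results

Section 4.1 introduces a framework based on a virtual server. Section 4.2 uses it to solve the case of perfect privacy, and Section 4.3 gives our main algorithm. Section 4.4 treats Poisson traffic, and Section 4.5 treats ordering.

### 4.1 Algorithmic Framework

> **Algorithm 1: Virtual Server Framework**
>
> **Input:** a locally finite set $\Pi$ of reset times.
>
> 1. Maintain a workload, initially $0$. Add $1$ for each arriving comment, and decrease the workload at unit rate while it is positive.
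> 2. At each time in $\Pi$, set the workload to $0$.
> 3. Whenever the workload is $0$, post all pending comments.

Arrivals at time $t$ are added before steps 2 and 3 are applied at $t$. The server is *busy* when its workload is positive and *empty* otherwise. The *flush time* $F_c$ is the first time $t\ge t_c$ at which it is empty.

**Lemma 4.1 (Invariance).** Let $A\to A'$, with $x$ as in Definition 3.1. If $\Pi\cap[x,x+1]=\emptyset$, then every comment has the same flush time on $A$ and on $A'$.

The proof is in Appendix A.1.

### 4.2 Perfect Privacy

The *Busy-Period Mechanism* is Algorithm 1 with no resets. It posts $c$ at the end $B_c$ of the busy period in which $c$ arrives.

**Theorem 4.2 (Exact Optimality of the Busy-Period Mechanism).** The Busy-Period Mechanism has identical outputs on neighboring inputs. Conversely, let $\mathcal M$ be $0$-OSDP, or two-sided $\epsilon$-DP for some finite $\epsilon$. Then on every generic input, $\mathcal M$ satisfies $R_c\ge B_c$ for all $c$ almost surely.

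The proof is in Appendix A.5. Thus, on generic inputs, pure two-sided privacy forces a comment to be withheld forever exactly when its busy period is infinite. The impossibility proof of [9] uses a stream with an infinite busy period. A finite input never has one.

The guarantee does not weaken with repetition. Suppose that the times at which comments would have arrived without batching are independent of authorship. Let the authors then perform any finite sequence of batching steps. The posting times do not change, so they are still independent of authorship.

### 4.3 Instance-Optimal Algorithm

When $\epsilon>0$ we can afford to cut busy periods short. To say how often, we need two quantities.

Call $u\le t$ a *witness* for $t$ if $N[u,t]>t-u$. Let $u(t)$ be the latest witness, or $-\infty$ if there is none. The *age* at time $t$ is
$$a(t)=t-u(t).$$
If the server has no resets and always works on its newest unfinished comment, $a(t)$ is the age of that comment. It is infinite when the server is empty.

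**Definition 4.3 (Displacement Cost).** Let $s$ be an arrival time and $t\ge s$. The *base* of $[s,t]$ is the latest $b\le s$ such that $N[b,v]>v-b$ for all $v\in[b,t]$. The *displacement cost* is
$$\Phi(s,t)=\int_b^t\bigl(1+a(v)\bigr)\,dv.$$
If there is no base, set $\Phi(s,t)=\infty$.

We would like to reset the server at a rate proportional to $\epsilon(1+a(t))$. One-sided privacy calls for two adjustments, which ensure that batching can only lower the rate.

First, call $t$ *blocked* if a batch arrived in $[t-1,t]$. Second, form a shifted input $\tilde A$ by leaving one comment of each batch in place and moving the others one unit later. Let $\tilde a$ be the age function of $\tilde A$, and define
$$h_A(t)=\begin{cases}1+\tilde a(t)&\text{if $t$ is not blocked and }\tilde a(t)<\infty,\\ 0&\text{otherwise.}\end{cases}$$
This function is locally bounded, and $h_A(t)$ depends only on the arrivals up to time $t$.

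> **Algorithm 2: Age-Reset Mechanism**
>
> **Input:** privacy parameter $\epsilon>0$. Set $\theta=\epsilon/5$.
>
> 1. Generate $\Pi$ as a Poisson process of intensity $\theta h_A(t)$. Earlier resets do not affect $h_A$.
> 2. Run the server of Algorithm 1 on $A$ with resets $\Pi$, obtaining flush times $F_c$.
> 3. Give each comment a timer $T_c=t_c+\mathbf 1\{c\text{ is batched}\}+E_c$, where the $E_c$ are independent exponentials of rate $\theta$.
> 4. Post $c$ at time $R_c=\min\{F_c,T_c\}$.

**Theorem 4.4 (Privacy).** Algorithm 2 is online, valid and $\epsilon$-OSDP. On every input, $R_c\le B_c$ and $\mathbb E[R_c-t_c]\le1+5/\epsilon$.

The proof is in Appendix A.2. Our main theorem shows that $\epsilon\Phi$ controls both this algorithm and all of its competitors.

**Theorem 4.5 (Matching Bounds on Every Input).** Let comment $c$ arrive at time $s$ in input $A$, let $t\ge s$, and write $\Phi=\Phi(s,t)$.

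1. If $t\ge s+2$, Algorithm 2 satisfies $\Pr[R_c\le t]\ge1-e^{-\epsilon\Phi/40}$.
2. If $A$ is generic and $\Phi<\infty$, every $\epsilon$-OSDP mechanism satisfies $\Pr[R_c\le t]\le(e^\epsilon-1)(5\Phi+2)$.

*Proof sketch.* A comment can be moved by batching and unbatching as long as another comment sits less than one unit behind it. To move $c$ past time $t$, we first arrange other comments into a chain from $b$ to $t$. A greedy choice builds the chain in $O(\Phi)$ steps. Each step changes probabilities by $O(\epsilon)$, and on the final input $c$ cannot be posted by time $t$. In the other direction, any reset in $[b,t]$ causes $c$ to be flushed by time $t$, even a reset that precedes its arrival. The timer makes up for blocked times. Full proofs are in Appendices A.3 and A.4.

**Corollary 4.6 (Instance Optimality).** Fix $\epsilon>0$, a generic input, a comment $c$ and a deadline $t\ge t_c+2$. Suppose that some $\epsilon$-OSDP mechanism $\mathcal M$ posts $c$ by time $t$ with probability $p$.

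1. Algorithm 2 with the same $\epsilon$ does so with probability at least $p/281$.
2. Algorithm 2 with parameter $k\epsilon$ does so with probability at least $1-e^{-kp/280}$, for every $k>0$.

Moreover, if $\epsilon\le1$ and $k=560\ln(e/\epsilon)$, the expected delay of $c$ under Algorithm 2 with parameter $k\epsilon$ is at most its median delay under $\mathcal M$ plus $3$.

The proof is in Appendix A.5. Two examples show the range of behavior for small $\epsilon$.

- An isolated batch of size $m$ has $\Phi(s,s+d)=d+d^2/2$ for $d<m$. Its optimal median delay is of order $\min\{m,\epsilon^{-1/2}\}$.
- An endless generic stream with all gaps below $1$ has $d\le\Phi(s,s+d)\le2d$, so it requires delay of order $1/\epsilon$. Independent delays pay this price on every input.

### 4.4 A Phase Transition for Poisson Traffic

Let arrival instants form a Poisson process of rate $\lambda$. Each instant carries an independent number $K\ge1$ of comments, drawn from a fixed law with finite support. Define the *load* $\rho=\lambda\,\mathbb EK$, and let $\kappa=\mathbb E[K^2]/\mathbb EK$. The *mean delay* of a mechanism is
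$$\limsup_{T\to\infty}\frac1{\rho T}\,\mathbb E\sum_{c:\,t_c\le T}(R_c-t_c).$$
Let $D^*(\rho,\epsilon)$ be its infimum over all $\epsilon$-OSDP mechanisms, including those that know the traffic model.

**Theorem 4.7 (Optimal Mean Delay).** For perfect privacy,
$$D^*(\rho,0)=\frac{\kappa(2-\rho)}{2(1-\rho)^2}\quad\text{if }\rho<1,\qquad D^*(\rho,0)=\infty\quad\text{if }\rho\ge1.$$
There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\rho>0$,
$$D^*(\rho,\epsilon)\asymp\begin{cases}(1-\rho)^{-2}&\text{if }\rho\le1-\epsilon^{1/3},\\ \epsilon^{-2/3}&\text{if }|\rho-1|\le\epsilon^{1/3},\\ (1-1/\rho)/\epsilon&\text{if }\rho\ge1+\epsilon^{1/3}.\end{cases}$$
Algorithm 2 attains these rates. The implied constants and $\epsilon_0$ depend only on the law of $K$.

The proof is in Appendix A.6.

### 4.5 Possibility and Impossibility of Preserving Order

Call a mechanism *order-preserving* if, on every input, $t_c<t_d$ implies $R_c\le R_d$ almost surely. The Busy-Period Mechanism has this property. In Algorithm 2, only the timers violate it.

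**Theorem 4.8 (The Cost of Ordering).**

1. Algorithm 2 without timers is order-preserving and $\epsilon$-OSDP. For Poisson traffic with $\rho\le\rho_0$ and $0<\epsilon\le\epsilon_0$, its mean delay is $O(D^*(\rho,\epsilon))$. The constant depends only on $\rho_0$ and the law of $K$.
2. Suppose an input has batches at an infinite sequence of times $x_0<x_1<\cdots$ with all gaps below $1$. Then no order-preserving $\epsilon$-OSDP mechanism with finite $\epsilon$ ever posts their comments.

The proof is in Appendix A.7.

## 5 Practical Considerations for Implementation

### 5.1 Setting the gap

The authors of [9] suggest setting $g$ to a percentile of the inter-arrival distribution, and they try the 25th, 50th and 75th. For Poisson traffic with rare batches, these choices give loads of about $0.29$, $0.69$ and $1.39$. The phase transition therefore lies inside this range. In the first two cases, perfect privacy has mean delay about $1.7g$ and $6.9g$. For comparison, the zero-inflated uniform mechanism of [9] has mean delay above $10g$ at $\epsilon=0.1$.

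### 5.2 Running the server

One server should handle a whole forum or track. Separate servers for separate authors would satisfy the formal definition of [9], but would link each author's comments by posting them together. A shared server never reads authorship. Besides the pending comments, it needs one workload counter and a last-in-first-out stack for $\tilde A$, whose top entry gives $\tilde a(t)$.

## 6 Discussion

The delay needed to hide batching depends on the surrounding traffic through the displacement cost $\Phi$.

**Scope.** Our mechanisms need a platform that sees the stream, and they cannot announce a comment's exact delay on arrival. As in [9], the guarantee compares a batch with comments at most $g$ apart. It does not hide that two comments fell in the same busy period. We have not evaluated the mechanisms on real data.

**Sharper guarantees.** We did not optimize the constants in Corollary 4.6. For expected delay on arbitrary inputs, the corollary loses a logarithmic factor in $\epsilon$, and we do not know whether this is necessary. Instance optimality under two-sided $(\epsilon,\delta)$-privacy also remains open.

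## Appendix A: Proofs

Any witness can be advanced to the first arrival at or after it. Hence $u(t)$, when finite, is attained at an arrival time. A base is also an arrival time, since $N[b,b]>0$.

The *server started at $z$* receives only the arrivals in $[z,\infty)$ and has no resets. We use three elementary facts. The first two are the usual reflection formulas for a single-server queue [4].

- **(F1)** The server of Algorithm 1 is busy at $t$ if and only if $t$ has a witness $u$ with $[u,t]\cap\Pi=\emptyset$.
- **(F2)** The server started at $z$ is busy at $v\ge z$ if and only if $u(v)\ge z$. Its total empty time in $[z,t]$ is
$$I(z,t)=\sup_{z\le v\le t}\bigl(v-z-N[z,v]\bigr)^+.$$
- **(F3)** Suppose that either kind of server is busy throughout $[s,t]$, in a busy period that began at $b'$. Its workload at $v\in[b',t]$ is $N[b',v]-(v-b')>0$. So the base of $[s,t]$ exists and is at least $b'$.

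Computing the area of $\{(z,v):q\le z\le v\le t,\ u(v)<z\}$ in two ways and using (F2) gives
$$\int_q^t\min\{a(v),v-q\}\,dv=\int_q^tI(z,t)\,dz.\tag{1}$$
The base $b$ is a witness for every $v\in[b,t]$, so $a(v)\le v-b$ there. Hence
$$\Phi(s,t)=\int_b^t\bigl(1+I(z,t)\bigr)\,dz.\tag{2}$$

### A.1 Proof of Lemma 4.1 (Invariance)

Let the comment move from $y$ to $x$, and use primes for $A'$. We show that the two servers are busy at the same times.

Before time $x$ they are identical. For $t\in[x,y)$, the time $x$ is a witness on both inputs and $[x,t]$ contains no reset, so both are busy. For $t\ge y$,
$$N'[u,t]=N[u,t]-\mathbf 1\{x<u\le y\}.$$
By (F1), we need only consider a witness $u\in(x,y]$ on $A$ with no reset in $[u,t]$. Counting the comment at $x$ gives
$$N'[x,t]=N[x,t]\ge N[u,t]+1>t-u+1\ge t-x.$$
The interval $[x,t]$ contains no reset, so the server on $A'$ is busy too.

The servers therefore have the same empty times, and none lies in $[x,y)$. All flush times agree, including that of the moved comment. ∎

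### A.2 Proof of Theorem 4.4 (Privacy)

The age can be arbitrarily large. The following lemma shows that one batching step nevertheless changes the reset rate by a bounded total amount, and only downward.

**Lemma A.1.** If $A\to A'$, then $h_{A'}\le h_A$ everywhere, $h_{A'}=0$ on $[x,x+1]$, and $\int_0^\infty(h_A-h_{A'})\le3$.

*Proof.* Put $z=x+1$, and use tildes for quantities of the shifted inputs. The batch times of $A'$ are those of $A$ together with $x$. So the blocked times agree outside $[x,z]$. As a multiset of times, $\tilde A'$ is $\tilde A$ with one point moved from $y$ to $z$, and both have a point at $x$.

For $t<x$ the rates agree. On $[x,z]$, the input $A'$ is blocked, so $h_{A'}=0$. For $t\in[x,z)$, the time $x$ is a witness on $\tilde A$, so $h_A(t)\le2$. This interval contributes at most $2$ to the integral.

Now let $t>z$. Then
$$\tilde N'[u,t]=\tilde N[u,t]+\mathbf 1\{y<u\le z\},$$
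so $\tilde u'(t)\ge\tilde u(t)$. If they are equal, the rates agree. Otherwise $\tilde u'(t)\in(y,z]$, and
$$\tilde N[x,t]=\tilde N'[x,t]\ge\tilde N'[\tilde u'(t),t]+1>t-\tilde u'(t)+1\ge t-x.$$
Thus $x\le\tilde u(t)<\tilde u'(t)\le z$, and both ages are finite. In all cases,
$$0\le h_A(t)-h_{A'}(t)\le\int_x^z\mathbf 1\{\tilde u(t)<w\le\tilde u'(t)\}\,dw.$$

Fix $w\in[x,z]$, and start servers at $w$ on $\tilde A$ and on $\tilde A'$. By (F2), the indicator equals $1$ exactly when the first is empty and the second is busy. At time $z$, the first has workload $\sup_{w\le u\le z}(\tilde N[u,z]-(z-u))^+$, and the second has the same expression with $\tilde N'$. So the second workload exceeds the first by an amount in $[0,1]$.

After time $z$ the two servers receive the same arrivals. The excess stays nonnegative, never increases, and falls at unit rate whenever the indicator is $1$. These times therefore have measure at most $1$. Integrating over $w$ contributes at most $1$ more. ∎

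We now prove the theorem. By Lemma A.1, the reset process on $A$ is distributed as the union of the reset process on $A'$ and an independent Poisson process of total intensity at most $3\theta$. The latter is empty with probability at least $e^{-3\theta}$. So the law of $\Pi$ on $A'$ is at most $e^{3\theta}$ times its law on $A$.

At most two timers change in law: that of the moved comment, and that of the comment at $x$ if it was unbatched. Each is shifted later by at most $1$, so its new density is at most $e^\theta$ times its old one. The joint law of the resets and timers on $A'$ is therefore at most $e^{5\theta}=e^\epsilon$ times their joint law on $A$.

On $A'$, almost surely no reset falls in $[x,x+1]$. On that event, Lemma 4.1 shows that the output is the same function of the resets and timers for both inputs. This proves $\epsilon$-OSDP.

Every step uses only past and present arrivals. Resets can only lower the workload, so $R_c\le B_c$. The timers give validity and the bound on expected delay. ∎

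### A.3 Proof of Theorem 4.5, Part 1 (Guarantee of Algorithm 2)

Write $h=h_A$.

**Lemma A.2.** If $v$ is blocked, then $a(v)\le1$. If $v$ is not blocked and $a(v)<\infty$, then $h(v)\ge\max\{1,a(v)\}$.

*Proof.* A batch time in $[v-1,v]$ is a witness for $v$, which gives the first claim.

Suppose $v$ is not blocked. Then no comment is shifted past $v$, so $\tilde N[u,v]\ge N[u,v]$ for all $u\le v$. Hence $\tilde a(v)<\infty$ and $h(v)=1+\tilde a(v)$.

Let $u=\tilde u(v)$. If no batch lies in $[u-1,u)$, then no comment is shifted into $[u,v]$ from outside, and $u$ is a witness on $A$. Otherwise the unshifted member of that batch gives
$$N[u-1,v]\ge\tilde N[u,v]+1>v-(u-1).$$
In both cases $a(v)\le\tilde a(v)+1$. ∎

Suppose $F_c>t$. Then the server with resets is busy throughout $[s,t]$, and its current busy period contains no reset. By (F3), the base $b$ exists and $[b,t]$ contains no reset. So $F_c\le t$ surely if there is no base. If there is one,
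$$\Pr[F_c>t]\le e^{-\theta H},\qquad\text{where }H=\int_b^th(v)\,dv.\tag{3}$$
The timer is independent of the resets, so
$$\Pr[R_c>t]\le e^{-\theta(H+t-s-1)}.\tag{4}$$

It remains to compare the exponent with $\Phi$. We claim that some $v\in[s,t]$ satisfies $N(b,v]\le v-b$. If $b=s$, take $v=s$. Otherwise, start a server at the first arrival time after $b$. By (F3) and the maximality of $b$, it is empty at some $v\in[s,t]$. It has then served all arrivals in $(b,v]$, which proves the claim.

It follows that at most $(v-b)/2$ batches arrive in $(b,v]$. Each blocks one unit of time, and earlier batches block nothing beyond $b+1$. So the blocked time in $[b,v]$ is at most $1+(v-b)/2$. Equivalently, it exceeds the unblocked time there by at most $2$.

The age is finite on $[b,t]$, so Lemma A.2 bounds the unblocked time by $H$. The blocked time in all of $[b,t]$ is therefore at most $H+2+(t-s)$.

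By Lemma A.2 again, $1+a\le2h$ at unblocked times in $[b,t]$, and $1+a\le2$ at blocked times. Since $t-s\ge2$,
$$\Phi\le4H+2(t-s)+4\le8(H+t-s-1).$$
Substituting into (4) gives $\Pr[R_c>t]\le e^{-\epsilon\Phi/40}$. ∎

### A.4 Proof of Theorem 4.5, Part 2 (Lower Bound)

A *hop* moves one comment between times $x$ and $y\in[x,x+1)$, in either direction, while another comment stays at $x$.

**Lemma A.3.** Two inputs related by a hop are each equal to, or obtained by one batching step from, a common input. For an $\epsilon$-OSDP mechanism, the probability of any event differs on them by at most $e^\epsilon-1$.

*Proof.* Assume $y>x$. If the moving comment is alone when at $y$, use the input in which it is at $y$. Otherwise place it at an unoccupied time in $(y,x+1)$, from which it can be batched to either $x$ or $y$.

Let $P_1,P_2$ be the two output laws and $P$ the law on the common input. Then
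$$P_1(S)+P_2(S^c)\le e^\epsilon P(S)+e^\epsilon P(S^c)=e^\epsilon,$$
so $P_1(S)-P_2(S)\le e^\epsilon-1$. The argument is symmetric in $P_1$ and $P_2$. ∎

**Lemma A.4.** Let $A$ be generic and $\Phi<\infty$. After adding one comment later than $t$, we can move $c$ to a time later than $t$ in at most $5\Phi+2$ hops.

*Proof.* Let $b$ be the base and $n=\lfloor t-b\rfloor$. Note that $n\le\Phi$.

*Choosing the chain.* For $j=0,\dots,n$ in turn, let $c_j$ be a latest-arriving comment in $[b,b+j]$ that has not yet been chosen. One exists because $N[b,b+j]\ge j+1$. Put $w_j=b+j-t_{c_j}$. We claim that
$$\sum_{j=0}^nw_j\le\Phi.\tag{5}$$

Let $Q(z)$ count the indices $j$ with $t_{c_j}<z\le b+j$, so that $\sum_jw_j=\int_b^tQ(z)\,dz$. Suppose $Q(z)>0$, and let $j$ be the largest index counted. By the choice of $c_j$, every comment in $[z,b+j]$ was chosen earlier, as some $c_i$ with $z\le b+i<b+j$. These indices $i$ are not counted by $Q(z)$. At most $b+j-z+1$ indices satisfy $z\le b+i\le b+j$, so
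$$Q(z)\le b+j-z+1-N[z,b+j]\le1+I(z,t).$$
Now (2) gives (5).

*Building the chain.* By genericity, $t_{c_j}<b+j$ for $j\ge1$. Choose $\eta\in(0,1)$ so small that the points $x_j=b+j(1-\eta)$ satisfy $t_{c_j}<x_j$ for $1\le j\le n$, and $t<x_n+1$. Add a new comment $d$ at a time $t^+\in(t,x_n+1)$.

Comment $c_0$ is already at $x_0$. Suppose $c_0,\dots,c_{j-1}$ are at $x_0,\dots,x_{j-1}$, and let $t_{c_j}\in[x_i,x_{i+1})$, where $i<j$. One hop takes $c_j$ to $x_i$, and $j-i$ more take it along the chain to $x_j$. Since $t_{c_j}<b+i+1$, this is at most $w_j+2$ hops. By (5), the whole chain takes at most $\Phi+2n$ hops.

*Moving $c$.* If $c$ is not in the chain, hop it back to the nearest $x_i\le s$, along the chain to $x_n$, and then to $t^+$. If $c=c_i$, first hop $d$ to $x_n$ and back along the chain to $x_i$. With $d$ holding that position, hop $c$ to $x_n$ and then to $t^+$. Either case takes at most $2n+2$ hops.

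The total is at most $\Phi+4n+2\le5\Phi+2$. ∎

Because the mechanism is online, adding $d$ does not change $\Pr[R_c\le t]$. On the final input this probability is $0$, since $c$ arrives after $t$. Applying Lemma A.3 to each hop proves Part 2. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.6 (Optimality)

*Theorem 4.2.* The first claim is Lemma 4.1 with $\Pi=\emptyset$. For the converse, let $t_c\le t<B_c$. By (F3), $\Phi(t_c,t)<\infty$. Add the comment of Lemma A.4, which does not affect $\Pr[R_c\le t]$. Lemmas A.3 and A.4 join the result, by a finite path of neighbors, to an input on which $\{R_c\le t\}$ has probability $0$. Under either privacy hypothesis, neighbors have the same null events. So $\Pr[R_c\le t]=0$ on $A$. Let $t\uparrow B_c$ and take a countable union over $c$. ∎

*Corollary 4.6.* If $\Phi=\infty$, Algorithm 2 surely meets the deadline. Otherwise $2\le\Phi<\infty$, and we claim that $p\le7\epsilon\Phi$. This is trivial if $\epsilon\ge1/14$. For smaller $\epsilon$, Part 2 of Theorem 4.5 gives $p\le6(e^\epsilon-1)\Phi\le7\epsilon\Phi$.

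Part 1 with parameter $k\epsilon$ now gives claim 2. Claim 1 follows from $1-e^{-r}\ge r/(1+r)$.

For the last statement, let $m$ be the median delay under $\mathcal M$, which we may assume finite. Take $t=t_c+\max\{m,2\}$, so that $p\ge1/2$. Claim 2 gives $\Pr[R_c>t]\le\epsilon/e$. The timer is memoryless, so
$$\mathbb E(R_c-t)^+\le\Pr[R_c>t]\cdot\frac5{k\epsilon}\le1.\qquad∎$$

### A.6 Proof of Theorem 4.7 (Phase Transition)

By the Mecke formula [12], averaging over comments amounts to averaging over a time $s$ at which we insert an extra group containing a tagged comment. The group's size has the size-biased law of $K$, whose mean is $\kappa$. The resulting input is almost surely generic. It suffices to bound the tagged comment's expected delay for all large $s$.

Let $X(r)=N[0,r]-r$ for the traffic without the extra group. This process has stationary independent increments, mean $(\rho-1)r$ and variance $\kappa\rho r$.

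**Perfect privacy.** By Theorem 4.2, the Busy-Period Mechanism is optimal. Its server is an M/G/1 queue with service time $K$. We use two standard facts [4].

- For $\rho<1$, the mean workload of an initially empty queue increases to $\kappa\rho/(2(1-\rho))$.
- The mean time to empty from workload $w>0$ is $w/(1-\rho)$ if $\rho<1$, and is infinite if $\rho\ge1$.

Adding the extra group's mean work $\kappa$ gives the formula for $D^*(\rho,0)$.

For $\epsilon>0$ we need one estimate near the critical load.

**Lemma A.5.** There are $\ell_0\ge64$ and $p_0>0$ such that, whenever $\ell\ge\ell_0$ and $|\rho-1|\sqrt\ell\le1$, each of the following events has probability at least $p_0$:
$$\mathcal E_-=\Bigl\{\sup_{0\le r\le1}\bigl|X(r\ell)/\sqrt\ell+4r\bigr|<1\Bigr\},\qquad \mathcal E_+=\Bigl\{\sup_{0\le r\le2}\bigl|X(r\ell)/\sqrt\ell-4r\bigr|<1\Bigr\}.$$

*Proof.* Otherwise one of the probabilities tends to $0$ along a sequence with $\ell\to\infty$. Passing to a subsequence, assume $(\rho-1)\sqrt\ell\to\mu\in[-1,1]$. By the functional central limit theorem, $X(r\ell)/\sqrt\ell$ converges to Brownian motion with drift $\mu$ and variance $\kappa$. The limit gives positive probability to each of the two open tubes, a contradiction. ∎

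We take $\epsilon_0\le\ell_0^{-3/2}$.

**Upper bounds.** Since $F_c\le B_c$, the formula for perfect privacy gives the bound $\kappa(1-\rho)^{-2}$ for $\rho<1$. If $\rho>1+\ell_0^{-1/2}$, the timer bound $1+5/\epsilon$ suffices.

It remains to treat $|\rho-1|\le\ell_0^{-1/2}$. Put $\ell=\min\{(\rho-1)^{-2},\epsilon^{-2/3}\}\ge\ell_0$, and divide the time after $s$ into blocks of length $\ell$. Call a block *good* if its increments satisfy $\mathcal E_-$. Blocks are good independently, each with probability at least $p_0$.

In a good block $(q,q+\ell]$, we have $I(z,q+\ell)\ge\sqrt\ell$ for $q<z\le q+\ell/4$. By (1), the integral of $a$ over the block is at least $\ell^{3/2}/4$. If $a$ is infinite somewhere in the block, the tagged comment is flushed by then. Otherwise $h\ge a-1$ by Lemma A.2, so the integral of $h$ over the block is at least $\ell^{3/2}/4-\ell\ge\ell^{3/2}/8$. By (3), for every integer $m\ge0$,
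$$\Pr[F_c>s+m\ell]\le\Bigl(1-p_0\bigl(1-e^{-\theta\ell^{3/2}/8}\bigr)\Bigr)^m.$$
Since $\theta\ell^{3/2}\le1$, summing over $m$ gives
$$\mathbb E[F_c-s]=O\Bigl(\frac1{\epsilon\sqrt\ell}\Bigr)=O\bigl(\max\{|\rho-1|/\epsilon,\ \epsilon^{-2/3}\}\bigr).$$
This proves the remaining upper bounds.

**Lower bounds.** As $\epsilon\le1/40$, Part 2 of Theorem 4.5 gives $\Pr[R_c\le t]\le1/2$ on every generic input with $\Phi(s,t)\le1/(40\epsilon)$. Hence
$$\Pr\Bigl[\Phi(s,s+L)\le\frac1{40\epsilon}\Bigr]\ge p\ \text{ for all large }s\quad\Longrightarrow\quad D^*\ge\frac{pL}2.\tag{6}$$
Since $\Phi(s,s+\tfrac12)\le1$ always, we have $D^*\ge1/4$. In the estimates below we may ignore the extra group, because it only increases $N$ and decreases $I$.

*Below and near the critical load.* Put $\ell=\min\{(\rho-1)^{-2},(240\epsilon)^{-2/3}\}$, and suppose $\ell\ge\ell_0$. With probability at least $p_0$, the increments after time $s-\ell$ satisfy $\mathcal E_+$. Then the server started at $s-\ell$ is busy throughout $[s,s+\ell]$, so $b\ge s-\ell$ by (F3). Also $I(z,s+\ell)\le2\sqrt\ell$ for $z\in[s-\ell,s+\ell]$. By (2),
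$$\Phi(s,s+\ell)\le2\ell(1+2\sqrt\ell)\le6\ell^{3/2}\le\frac1{40\epsilon}.$$
So (6) gives $D^*\ge p_0\ell/2$. If instead $\ell<\ell_0$, we use $D^*\ge1/4$. In both cases,
$$D^*=\Omega\bigl(\min\{(\rho-1)^{-2},\ \epsilon^{-2/3}\}\bigr).\tag{7}$$
This settles the first two regimes.

*Above the critical load.* Put $\beta=1-1/\rho$, and decrease $\epsilon_0$ so that $9600\kappa^2\epsilon_0\le1/8$. If $\beta^3\le9600\kappa^2\epsilon$, then $\rho\le2$ and $\rho-1=O(\epsilon^{1/3})$. In this case (7) already gives $D^*=\Omega(\beta/\epsilon)$.

Assume now that $\beta^3>9600\kappa^2\epsilon$. For $\gamma=2\beta/\kappa$,
$$\log\mathbb Ee^{-\gamma X(1)}=\gamma+\lambda\,\mathbb E[e^{-\gamma K}-1]\le-(\rho-1)\gamma+\kappa\rho\gamma^2/2=0.$$
So $e^{-\gamma X}$ is a supermartingale. The maximal inequality gives $\Pr[I(z,\infty)>r]\le e^{-\gamma r}$, and hence $\mathbb EI(z,\infty)\le\kappa/(2\beta)$.

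Set $L=\beta/(480\kappa\epsilon)$ and $Y=N[s-L,s)-L$. Then $Y$ has mean $\rho\beta L$ and variance $\kappa\rho L$. Compare both $Y$ and $I(s,\infty)$ with $\rho\beta L/2$. The inequalities of Chebyshev and Markov give
$$\Pr[Y\le I(s,\infty)]\le\frac{5\kappa}{\beta^2L}=\frac{2400\kappa^2\epsilon}{\beta^3}\le\frac14.$$
When $Y>I(s,\infty)$, the server started at $s-L$ is busy at all times from $s$ on. By (F3) and (2), $\Phi(s,s+L)$ is then at most
$$Z=\int_{s-L}^{s+L}\bigl(1+I(z,\infty)\bigr)\,dz.$$
We have $\mathbb EZ\le3\kappa L/\beta=1/(160\epsilon)$, so $Z>1/(40\epsilon)$ with probability at most $1/4$. Thus (6) applies with $p=1/2$, and $D^*\ge L/4=\Omega(\beta/\epsilon)$. ∎

### A.7 Proof of Theorem 4.8 (Ordering)

*Part 1.* Flush times are nondecreasing in arrival time, and the proof of Theorem 4.4 applies with the timers omitted. The upper bounds in Appendix A.6 used timers only when $\rho>1+\ell_0^{-1/2}$, where $D^*\asymp1/\epsilon$.

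In that range, divide the time after $s$ into blocks of length $2$. Each block independently has no arrivals with probability $e^{-2\lambda}\ge e^{-2\rho_0}$. The second half of such a block is unblocked. By Lemma A.2, either the server is empty somewhere in it or $h\ge1$ throughout it. By (3),
$$\Pr[F_c>s+2m]\le\bigl(1-e^{-2\rho_0}(1-e^{-\theta})\bigr)^m.$$
The mean delay is therefore $O(e^{2\rho_0}/\epsilon)$.

*Part 2.* Call the input $A$, and choose any comment $c_i$ from the batch at $x_i$, for each $i$. Moving $c_i$ to an unoccupied time in $(x_{i+1},x_i+1)$ gives an input $A_i$ with $A_i\to A$. On $A_i$, order preservation makes $\{R_{c_i}<R_{c_{i+1}}\}$ a null event. By privacy it is also null on $A$. So on $A$, almost surely, $R_{c_i}\ge R_{c_j}\ge x_j$ for all $j\ge i$. Since $x_j\to\infty$, every $R_{c_i}$ is infinite. ∎
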